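\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathcal Z}
\newcommand{\OO}{\mathcal O}
\newcommand{\e}{\varepsilon}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\diam}{diam}

\title{Sharp rates of sample-average approximation\\
for exp-concave saddle-point problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pirau bounded the duality gap of the empirical saddle point by
$\OO((d+\log(1/\delta))/n)$, with probability $1-\delta$, for strongly
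convex--strongly concave losses whose coupling is weaker than their curvature.
That work asks whether the coupling restriction can be relaxed and whether
exp-concavity can replace strong convexity. We answer both questions. The rate
holds without any coupling or smoothness assumption, and curvature in
data-dependent seminorms is enough. Under exp-concavity alone it fails: for
bounded, smooth, Lipschitz losses the empirical saddle point can be unique and
have gap of order $d\log(n/d)/n$, which is the worst possible order. However,
averaging an empirical saddle point with the centroids of two convex sets of
near-solutions restores the rate for every bounded exp-concave game. For
unbounded losses the same estimator has gap
$\OO((d+\log(ed)\log(1/\delta))/(\alpha n))$, where $\alpha$ is the
exp-concavity parameter. Both of its rates are minimax optimal.
\end{abstract}

\section{Introduction}

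Many estimation problems are zero-sum games whose payoff is known only through
samples. Stochastic matrix games, instrumental-variable regression and
transmission against a jammer are examples. They have the form of a stochastic
saddle-point (SSP) problem
\begin{equation}\label{ssp}
 \min_{x\in\X}\max_{y\in\Y}\ \bigl[F(x,y)=PF(x,y,\xi)\bigr].
\end{equation}
Here $\X\subset\RR^{d_x}$ and $\Y\subset\RR^{d_y}$ are convex and compact,
$d=d_x+d_y$, and $P$ denotes both the unknown law of $\xi$ and integration
against it. The loss is continuous in $(x,y)$ and measurable in $\xi$, and
$P\max_{x,y}|F(x,y,\xi)|<\infty$.

Sample-average approximation (SAA) substitutes for $P$ the empirical measure
$P_n$ of $n$ independent observations:
\begin{equation}\label{esp}
 \min_{x\in\X}\max_{y\in\Y}\ P_nF(x,y,\xi).
\end{equation}
A saddle point $\hat z=(\hat x,\hat y)$ of \eqref{esp} is called an empirical
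saddle point (ESP).

\begin{definition}
For $z=(x,y)$ and $w=(x',y')$ in $\Z=\X\times\Y$, let
$\psi(z,w,\xi)=F(x,y',\xi)-F(x',y,\xi)$. The \emph{strong excess risk}, or
duality gap, of $z$ and its empirical version are
\[
 \Delta(z)=\max_{w\in\Z}P\psi(z,w),\qquad
 \hat\Delta(z)=\max_{w\in\Z}P_n\psi(z,w).
\]
\end{definition}

Pirau \cite[Theorem 1]{pirau} gives
$\Delta(\hat z)=\OO((d+\log(1/\delta))/n)$ with probability $1-\delta$. The
loss there is Lipschitz and $(\sigma_x,\sigma_y)$-strongly convex--strongly
concave (SC-SC). In addition, each partial gradient is $L_{x,y}$-Lipschitz in
the other variable, with $L_{x,y}\le\min(\sigma_x,\sigma_y)$. The paper closes
by asking whether the last condition can be relaxed, and whether the ESP keeps
this rate for exp-concave losses.

\textbf{Notation.} The letters $C,C_0,C_1$ stand for absolute constants, and
$C$ may change between occurrences. We usually omit the argument $\xi$.
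Volumes, centroids and integrals over $\Z$ refer to Lebesgue measure on the
affine hull of $\Z$, so a homothety of ratio $s\le1$ multiplies volume by at
least $s^d$. We write $\avg_W$ for the uniform average over a set $W$.

\textbf{Contributions.}
\begin{enumerate}
\item Theorem~\ref{thm:esp} proves the rate of \cite{pirau} for every ESP with
no assumption on gradients, in the two-player version of the exp-concave
setting of \cite{pz}. For a given exp-concavity parameter and range of the
loss, the strong convexity constants enter only through a logarithm.
\item Theorem~\ref{thm:lower} shows that for general exp-concave games the
answer to the second question is negative. The ESP can lose a factor
$\log(n/d)$. By Theorem~\ref{thm:esp} it loses no more for Lipschitz losses.
\item Theorem~\ref{thm:main} shows that a centred SAA solution avoids this
loss under exp-concavity alone. It needs no strong convexity, smoothness,
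Lipschitz continuity or boundedness. Proposition~\ref{prop:minimax} gives a
matching lower bound.
\end{enumerate}
Table~\ref{tab} places these bounds next to earlier ones.

\begin{table}[ht]
\centering\small
\caption{Bounds on the strong excess risk, with problem constants suppressed.
The first row holds in expectation and the others with high probability. The
$\Theta$ entry is the worst case at fixed confidence.}\label{tab}
\medskip
\begin{tabular}{llll}
\toprule
Estimator & Reference & Assumptions & Rate\\
\midrule
ESP & \cite{zhang} & SC-SC, Lipschitz, smooth & $1/n$\\
ESP & \cite{liliu} & SC-SC, Lipschitz, smooth & $\log n\,\log(1/\delta)/n$\\
ESP & \cite{pirau} & SC-SC, Lipschitz, weak coupling & $(d+\log(1/\delta))/n$\\
\midrule
ESP & Theorem \ref{thm:esp} & local norms & $(d+\log(1/\delta))/n$\\
ESP & Theorems \ref{thm:esp}, \ref{thm:lower} & exp-concave, Lipschitz
 & $\Theta(d\log(n/d)/n)$\\
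Centred SAA & Theorem \ref{thm:main} & exp-concave, bounded
 & $(d+\log(1/\delta))/n$\\
Centred SAA & Theorem \ref{thm:main} & exp-concave
 & $(d+\log(ed)\log(1/\delta))/n$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related work}

Most fast rates for SSP problems come from stability. Zhang et al.\
\cite{zhang} bounded the expected gap of the ESP, and Li and Liu \cite{liliu}
obtained a high-probability bound with an extra factor $\log n$. Nguyen-Cung
and Nguyen \cite{nn1,nn2} have since removed that factor from the underlying
moment inequality and from the bound for strongly convex minimization. Zhu, Li
and Liu \cite{zhu} study the primal risk of smooth, strongly concave problems.
Stability bounds are dimension-free, so they are preferable to ours for
well-conditioned problems in high dimension. They require curvature in a fixed
norm. In our setting the dependence on $d$ cannot be avoided.

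For exp-concave minimization, Koren and Levy \cite{kl} and Gonen and
Shalev-Shwartz \cite{gs} obtained the rate $d/n$ in expectation, for smooth
losses and generalized linear losses respectively. Mehta \cite{mehta} used a
net argument to get $(d\log n+\log(1/\delta))/n$ with high probability. Puchkin
and Zhivotovskiy \cite{pz} removed $\log n$ under a local-norm condition. For
the unbounded logarithmic loss, Mourtada \cite{mourtada} showed that
$(d+\log d\,\log(1/\delta))/n$ is the minimax rate for discrete distributions,
and Compton et al.\ \cite{compton} obtained optimal guarantees for mixture
density estimation. Vyas and Bullins \cite{vb} study regret in online min-max
problems with exp-concave losses. We know of no earlier bound of order $1/n$ on
the strong excess risk of general exp-concave games.

Several of our tools are borrowed. Chaining in local norms follows
\cite{pz,pirau}. The transform $k\mapsto(k-1)/(k+1)$ of a ratio, and the
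convex--concave criterion it produces, come from $\rho$-estimation \cite{bb}.
Comparing exponential integrals at different temperatures is PAC-Bayesian
localization \cite{catoni,ac}. Bounding volumes by shrinking a convex set
towards a point is the argument of Blum and Kalai \cite{bk}. Our counterexample
places many perturbations on a sphere, as Feldman \cite{feldman} does, and
makes the empirical solution unique by letting it encode the sample, in the
spirit of Burla and Livni \cite{bl}.

\section{Assumptions and main results}

Our basic condition says that the loss of each player is exp-concave in that
player's own variable.

\begin{assumption}\label{as:ec}
There is $\alpha>0$ such that, for all $\xi$, the function
$e^{-\alpha F(\cdot,y,\xi)}$ is concave on $\X$ for every $y$, and
$e^{\alpha F(x,\cdot,\xi)}$ is concave on $\Y$ for every $x$.
\end{assumption}

Let $M\in[0,\infty]$ be the supremum of $|F(x,y,\xi)-F(x',y,\xi)|$ and
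$|F(x,y,\xi)-F(x,y',\xi)|$ over all arguments, and put $B=M+1/\alpha$. To
analyse the exact ESP we add one of the next two conditions.

\begin{assumption}\label{as:lip}
For all $\xi$, the loss is $L_x$-Lipschitz in $x$ and $L_y$-Lipschitz in $y$
with respect to two fixed norms. We put $G=L_x\diam\X+L_y\diam\Y$, with the
diameters measured in these norms.
\end{assumption}

\begin{assumption}[Local norms]\label{as:loc}
There are seminorms $\|\cdot\|_{x,\xi}$ and $\|\cdot\|_{y,\xi}$, measurable in
$\xi$, with the following properties. Every $F(\cdot,y,\xi)$ is
$\sigma_x$-strongly convex and $L_x$-Lipschitz with respect to
$\|\cdot\|_{x,\xi}$. Every $F(x,\cdot,\xi)$ is $\sigma_y$-strongly concave and
$L_y$-Lipschitz with respect to $\|\cdot\|_{y,\xi}$. We put
$K=L_x^2/\sigma_x+L_y^2/\sigma_y$.
\end{assumption}

Assumption~\ref{as:loc} is the condition of \cite{pz}, imposed on each player
and each observation. When the seminorms are fixed norms, it reduces to the
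first two of the four assumptions of \cite{pirau}.

\begin{theorem}\label{thm:esp}
Let Assumption~\ref{as:ec} hold together with Assumption~\ref{as:lip} or
Assumption~\ref{as:loc}. Put $\Lambda=G\sqrt{n/d}$ in the first case and
$\Lambda=K$ in the second. For $\delta\in(0,1)$, with probability at least
$1-\delta$, every $z\in\Z$ satisfies
\begin{equation}\label{eq:esp}
 \Delta(z)\le2\hat\Delta(z)+CB\,\frac{d\log(e+\Lambda/B)+\log(1/\delta)}{n}.
\end{equation}
Moreover, Assumption~\ref{as:loc} implies Assumption~\ref{as:ec} with
$\alpha=1/K$ and $M\le4K$. Hence under Assumption~\ref{as:loc} alone, with
probability at least $1-\delta$, every ESP satisfies
\begin{equation}\label{eq:loc}
 \Delta(\hat z)\le C\Bigl(\frac{L_x^2}{\sigma_x}+\frac{L_y^2}{\sigma_y}\Bigr)
 \frac{d+\log(1/\delta)}{n}.
\end{equation}
\end{theorem}

Inequality \eqref{eq:loc} contains the main theorem of \cite{pirau}, and
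\eqref{eq:esp} also covers inexact solutions of \eqref{esp}. Without local
norms, \eqref{eq:esp} carries a factor $\log(n/d)$. This factor is necessary.

\begin{theorem}\label{thm:lower}
Let $d\ge5$ and $n\ge C_0d$. There is an SSP problem, depending on $n$ and $d$,
with $d_y=1$ and the following properties. Assumptions~\ref{as:ec}
and~\ref{as:lip} hold with $\alpha=1/2$, $M\le1$ and $G\le3$ in the Euclidean
norms, and the gradient of every $F(\cdot,\cdot,\xi)$ is $10$-Lipschitz. With
probability at least $0.99$, the ESP is unique and
\[
 \Delta(\hat z)\ge\frac{d\log(n/d)}{640\,n}.
\]
\end{theorem}

We now modify the estimator. For a probability measure $Q$ define the
\emph{clipped gap}
\[
 D_Q(z)=\max_{w\in\Z}QT(z,w),\qquad
 T(z,w,\xi)=\tanh\bigl(\alpha\psi(z,w,\xi)/4\bigr).
\]
Section~\ref{sec:proof} shows that $D_Q$ is continuous and convex, and that it
vanishes at the saddle points of $QF$. Its sublevel sets at positive levels are
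therefore convex, compact and of positive volume.

\begin{definition}[Centred SAA solution]\label{def:est}
For $n\ge2$ and $\delta\in(0,1)$, put
\[
 m=\lfloor n/2\rfloor,\qquad t=\log(6/\delta),\qquad \e=24(d+t)/m .
\]
Take disjoint subsamples $S,S'$ of size $m$, with empirical measures
$P_m,P_m'$. Let $\hat z_S$ be any saddle point of $P_mF$, chosen as a
measurable function of $S$. Let $c$ and $c'$ be the centroids of
\[
 W=\{z\in\Z:D_{P_m}(z)\le\e\},\qquad W'=\{z\in\Z:D_{P_m'}(z)\le73\e\}.
\]
The centred SAA solution is $\tilde z=\frac14\hat z_S+\frac14c+\frac12c'$.
\end{definition}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:ec}, with probability at least $1-\delta$,
\[
 \Delta(\tilde z)\le C\,\frac{d+\ell\log(1/\delta)}{\alpha n},
 \qquad \ell=1+\min\{\alpha M,\ \log d\}.
\]
\end{theorem}

The estimator does not use $M$, and $M=\infty$ is allowed. For bounded losses
the bound is at most $C(d/\alpha+B\log(1/\delta))/n$, so the range of the loss
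does not multiply the dimension. No estimator does better.

\begin{proposition}\label{prop:minimax}
Let $d\ge2$, $1/\alpha\le M<\infty$, $\delta\le1/8$ and
$n\ge\max\{d,\log(1/\delta)\}$. There is a loss in dimension $d$ that satisfies
Assumption~\ref{as:ec}, has oscillation at most $M$, and has the following
property. For every estimator $\bar z=\bar z(\xi_1,\dots,\xi_n)$ there is a law
$P$ under which, with probability greater than $\delta$,
\[
 \Delta(\bar z)\ge\frac{d+\ell\log(1/\delta)}{C\alpha n}.
\]
\end{proposition}

The proposition adapts standard one-player constructions, namely Assouad's
method and \cite[Lemma~1]{mourtada}. Its proof is in
Appendix~\ref{app:minimax}.

\section{Examples}

\subsection{Matrix games}
Let $\X=\Y$ be the probability simplex in $\RR^k$, let $|A_\xi(i,j)|\le1$, and
let
\[
 F(x,y,\xi)=x^\top A_\xi y+\lambda\sum_ix_i\log x_i-\lambda\sum_iy_i\log y_i .
\]
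At a point $x$ with positive coordinates and in a direction $u$ with
$\sum u_i=0$, the first derivative is $\sum u_i((A_\xi y)_i+\lambda\log x_i)$
and the second is $\lambda\sum u_i^2/x_i$. Jensen's inequality gives
$\sum x_i\log^2(e/x_i)\le\log^2(ek)$. By Cauchy--Schwarz and symmetry,
Assumption~\ref{as:ec} holds with $1/\alpha=(1+\lambda\log(ek))^2/\lambda$.
Also $M\le2+\lambda\log k\le1/\alpha$. Theorem~\ref{thm:main} yields
\[
 \Delta(\tilde z)\le C\,\frac{(1+\lambda\log(ek))^2}{\lambda}\cdot
 \frac{k+\log(1/\delta)}{n}
\]
for every $\lambda>0$, on the whole simplex. The corresponding example in
\cite{pirau} needs $\lambda>1$ and a truncated simplex.

\subsection{Instrumental-variable regression}
Let $\xi=(a,b,r)$, $\lambda\in(0,1]$ and
\[
 F(x,y,\xi)=\langle b,y\rangle(r-\langle a,x\rangle)
 +\tfrac\lambda2\langle a,x\rangle^2-\tfrac12\langle b,y\rangle^2,
\]
where $|r|$, $|\langle a,x\rangle|$ and $|\langle b,y\rangle|$ are at most one.
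Assumption~\ref{as:loc} holds for the seminorms $|\langle a,\cdot\rangle|$ and
$|\langle b,\cdot\rangle|$, with $K\le13/\lambda$. By \eqref{eq:loc}, every ESP
has gap at most $C(d+\log(1/\delta))/(\lambda n)$. The covariance matrices of
$a$ and $b$ may be singular.

\subsection{Transmission against a jammer}
A transmitter and a jammer choose nonnegative power allocations $y$ and $x$.
With random nonnegative gain vectors $\xi=(a,b)$, the transmission rate is
\[
 F(x,y,\xi)=\log\Bigl(1+\frac{\langle b,y\rangle}{1+\langle a,x\rangle}\Bigr).
\]
Here $e^F$ is affine in $y$ and $e^{-F}$ is concave in $x$, so $\alpha=1$. The
curvature in $x$ vanishes at $y=0$, so Assumption~\ref{as:loc} fails in
general. Theorem~\ref{thm:main} gives
$\Delta(\tilde z)\le C(d+\log(ed)\log(1/\delta))/n$ for every law with
$P\log(1+\|b\|)<\infty$, whatever the power budgets.

\section{Proof}\label{sec:proof}

All upper bounds are proved through the ratio
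\[
 R(z,w,\xi)=e^{\alpha\psi(z,w,\xi)/2}
 =\bigl(e^{\alpha F(x,y',\xi)}\,e^{-\alpha F(x',y,\xi)}\bigr)^{1/2}.
\]
A geometric mean of positive concave functions is concave. Hence, under
Assumption~\ref{as:ec},
\begin{equation}\label{eq:R}
 R(z,w)\text{ is concave in }w,\qquad
 1/R(z,w)=R(w,z)\text{ is concave in }z,\qquad R(z,z)=1 .
\end{equation}
We have $T=\chi(R)$, where $\chi(k)=(k-1)/(k+1)$ is increasing and concave. So
$T$ is concave in $w$. Since $T(z,w)=-T(w,z)$, it is also convex in $z$. It
follows that $D_Q$ is convex and nonnegative, and it is continuous by bounded
convergence and compactness. Saddle points of the population and empirical
problems exist by the minimax theorem. We fix a saddle point $z^*$ of
\eqref{ssp}.

In a game the best response depends on the estimate, and the curvature seen by
one player depends on the move of the other. We deal with this in two ways that
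differ from \cite{pz,pirau}.
\begin{enumerate}
\item For the ESP we localize pairs consisting of a point and a best response
to it. No continuity of the best-response map is needed, and this is why
$L_{x,y}$ disappears.
\item Without local norms, Theorem~\ref{thm:lower} rules out a uniform bound of
the optimal order. We therefore control the clipped gap at each fixed point and
pass to centroids by comparing volumes. The clipping is then removed one scale
at a time. At scale $j$ we average over a set of relative volume
$e^{-\OO(2^{-j}d)}$, so the total cost in dimension is $\OO(d)$.
\end{enumerate}

\subsection{The empirical saddle point}

For $\tau>0$ let $\Theta_\tau=\{(z,w)\in\Z^2:P\psi(z,w)=\Delta(z)\le\tau\}$.
Put $A=e+\Lambda/B$.

\begin{lemma}\label{lem:chain}
\emph{(i)} Assumption~\ref{as:loc} implies Assumption~\ref{as:ec} with
$\alpha=1/K$ and $M\le4K$.

\emph{(ii)} In the setting of Theorem~\ref{thm:esp}, let $n\ge d$,
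$\tau\ge Bd/n$ and $s>0$. For an absolute constant $C_1\ge1$, with probability
at least $1-e^{-s}$,
\[
 \sup_{(z,w)\in\Theta_\tau}(P-P_n)\psi(z,w)
 \le\frac\tau8+C_1B\,\frac{d\log A+s}{n}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:chain}.

\begin{proof}[Proof of Theorem~\ref{thm:esp}]
Since $\Delta\le2M$, we may assume $n\ge d$. Put
$\tau_0=8C_1B(d\log A+\log(1/\delta))/n$ and $\tau_j=2^j\tau_0$. For each
$j\ge1$ apply Lemma~\ref{lem:chain}(ii) with $\tau=\tau_j$ and
$s=\log(1/\delta)+j$. With probability at least $1-\delta$, for all $j\ge1$ the
supremum over $\Theta_{\tau_j}$ is at most
$\tau_j/8+(1+j)\tau_0/8\le\tau_j/4$.

Suppose $\tau_{j-1}<\Delta(z)\le\tau_j$, and let $w$ attain $\Delta(z)$. Then
\[
 \Delta(z)-\hat\Delta(z)\le(P-P_n)\psi(z,w)\le\tau_j/4\le\Delta(z)/2 .
\]
Thus $\Delta(z)\le\max\{2\hat\Delta(z),\tau_0\}$ for every $z$, which gives
\eqref{eq:esp}. For \eqref{eq:loc}, use $\hat\Delta(\hat z)=0$ and
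Lemma~\ref{lem:chain}(i), which allows $K\le B\le5K$.
\end{proof}

Theorem~\ref{thm:lower} is proved in Appendix~\ref{app:lower}. In that game $x$
selects one of $(n/d)^{\Omega(d)}$ coins and $y$ is a stake placed on it. Every
coin is slightly favourable, but some coin does not look so in the sample. The
ESP selects that coin and stakes nothing.

\subsection{The centred solution}

From now on only Assumption~\ref{as:ec} is in force, and $m,t,\e$ are as in
Definition~\ref{def:est}. Write $D=D_P$, $\hat D=D_{P_m}$ and
$\hat D'=D_{P_m'}$. The first lemma is deterministic.

\begin{lemma}\label{lem:det}
Let $Q$ be $P$ or an empirical measure, and let $z,w,u\in\Z$.
\begin{enumerate}
\item[(i)] $Q[T(z,w)^2]\le3\bigl(2D_Q(z)-QT(z,w)\bigr)$.
\item[(ii)] $Q\log R(z,w)\le QT(z,w)+40D_Q(z)+Q(\log R(z,w)-20)_+$.
\item[(iii)] Let $z_0$ be a saddle point of $QF$. Then $D_Q(z_0)=0$. If
$z=\theta z_0+(1-\theta)u$ with $\theta\in(0,1]$, and $r\ge3/\theta$, then
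\[
 Q\{R(z,w)\ge r\}\le\frac{6}{\theta^2r}\bigl(D_Q(u)-QT(z,w)\bigr).
\]
\end{enumerate}
\end{lemma}

The second lemma controls the clipped gap on the inner half of a set of
empirical near-solutions. It applies to either subsample.

\begin{lemma}\label{lem:vol}
\emph{(i)} Let $\nu$ be a fixed probability measure on $\Z$. With probability
at least $1-e^{-t}$,
\[
 \int\hat D\,d\nu\le3\int D\,d\nu+\e .
\]
\emph{(ii)} Fix $\tau\ge\e$, and let $c_\tau$ be the centroid of
$W_\tau=\{\hat D\le\tau\}$. With probability at least $1-e^{-t}$,
\[
 \avg_{W_\tau}D\le24\tau
 \qquad\text{and}\qquad
 D\bigl(\tfrac12(c_\tau+u)\bigr)\le24\tau\quad\text{for all }u\in W_\tau .
\]
\end{lemma}

The third lemma bounds the probability of the large ratios that clipping
ignores.

\begin{lemma}\label{lem:tail}
Put $\bar\e=24\cdot73\,\e$, $j_*=\min\{\alpha M,\log_2(d+1)\}$ and
$\gamma(w)=2\bar\e-PT(\tilde z,w)$. With probability at least $1-\delta$, we
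have $D(\tilde z)\le\bar\e$ and, for all $w\in\Z$ and all integers $j\ge1$,
\begin{equation}\label{eq:tail}
 P\{R(\tilde z,w)\ge96\cdot8^j\}
 \le20\cdot2^{-j}\gamma(w)+\frac{16(t+j)}{m}\,\ind\{j\le j_*\}.
\end{equation}
\end{lemma}

These lemmas are proved in Appendices~\ref{app:det}--\ref{app:tail}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Lemma~\ref{lem:tail}, where $\gamma\ge0$. Fix $w$ and
write $R=R(\tilde z,w)$. Since $\log(96\cdot8^7)<20$,
\[
 (\log R-20)_+\le\log8\sum_{j\ge7}\ind\{R\ge96\cdot8^j\}.
\]
We have $20\log8\sum_{j\ge7}2^{-j}<1$, so \eqref{eq:tail} gives
$P(\log R-20)_+\le\gamma(w)+34j_*(t+j_*)/m$. Insert this into
Lemma~\ref{lem:det}(ii). The terms $PT(\tilde z,w)$ cancel, and
\[
 \frac\alpha2P\psi(\tilde z,w)=P\log R\le42\bar\e+\frac{34j_*(t+j_*)}{m}.
\]
The right-hand side does not depend on $w$. The theorem follows from
$j_*\le2\ell$, $\ell\le\ell^2\le2d$ and $m\ge n/3$.
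\end{proof}

\section{Conclusion}

The weak-coupling condition of \cite{pirau} is unnecessary, and local norms are
enough for the ESP to attain the rate $(d+\log(1/\delta))/n$. For general
exp-concave games the ESP is suboptimal by a logarithmic factor, while the
centred SAA solution is minimax optimal.

The centred solution requires $\alpha$ and $\delta$ as inputs. Our numerical
constants are large, and we have not studied the cost of computing the
centroids. We do not know whether an ESP with a fixed regularizer, or a
stochastic gradient method, can attain the rate of Theorem~\ref{thm:main}.

\appendix

\section{Proof of Lemma \ref{lem:chain}}\label{app:chain}

\emph{Part (i).} Restrict $F(\cdot,y,\xi)$ to a segment $[x,x']$ and put
$l=\|x-x'\|_{x,\xi}$. This gives a function $g$ on $[0,1]$ that is
$\sigma_xl^2$-strongly convex and $L_xl$-Lipschitz. Therefore
\[
 \sigma_xl^2/8\le\tfrac12g(0)+\tfrac12g(1)-g(\tfrac12)\le L_xl/2 .
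\]
So $l\le4L_x/\sigma_x$ and $|g(1)-g(0)|\le4K$. If $g$ is smooth, then
$g''\ge\sigma_xl^2\ge(g')^2/K$, so $e^{-g/K}$ is concave. The general case
follows by mollification, which preserves strong convexity and the Lipschitz
constant on interior subintervals. The same argument applies to
$-F(x,\cdot,\xi)$.

\emph{Part (ii).} Let $\mathcal G=\{\psi(z,w,\cdot):(z,w)\in\Theta_\tau\}$, and
define
\[
 \|g\|_\tau=\max\Bigl\{\frac{\|g\|_\infty}{8B},\
 \sqrt{\frac{Pg^2}{8B\tau}}\Bigr\}.
\]

\emph{Step 1: $\mathcal G$ lies in the unit ball.} Let $(z,w)\in\Theta_\tau$,
$R=R(z,w)$ and $\psi=\psi(z,w)$. By \eqref{eq:R} and the optimality of $w$,
\[
 P\log\frac{1+R}{2}\le P\log R\Bigl(z,\frac{z+w}{2}\Bigr)\le P\log R .
\]
Since $(1+R)/2=\sqrt R\cosh(\alpha\psi/4)$, this gives
$P\log\cosh(\alpha\psi/4)\le\alpha\tau/4$. The inequality $\tanh v\ge v/(1+v)$
for $v\ge0$ implies $\log\cosh v\ge v^2/(2+2|v|)$. As $|\psi|\le2M$, we obtain
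$P\psi^2\le(8/\alpha+4M)\tau\le8B\tau$. Hence $\|\psi\|_\tau\le1$.

\emph{Step 2: covering numbers.} We find a seminorm $p$ on the span of
$\Z^2-\Z^2$ such that
\[
 \|\psi(z,w)-\psi(z',w')\|_\tau\le p(z-z',w-w')
\]
and $\Theta_\tau$ has $p$-diameter at most $2A$. The volumetric bound in
dimension at most $2d$ then gives, for each $\eta\le1$, an $\eta$-net of
$\mathcal G$ with at most $(1+4A/\eta)^{2d}\le(5A/\eta)^{2d}$ elements.

Under Assumption~\ref{as:lip}, the uniform norm of the increment is bounded by
a seminorm in which $\Z^2$ has diameter at most $2G$. Also
$\|g\|_\tau\le\|g\|_\infty\sqrt{n/d}/B$, because $\tau\ge Bd/n$ and $n\ge d$.
Multiplying that seminorm by $\sqrt{n/d}/B$ gives $p$.

Under Assumption~\ref{as:loc}, for $u=(u_x,u_y)$ in the span of $\Z-\Z$ put
\[
 q_\xi(u)^2=\sigma_x\|u_x\|_{x,\xi}^2+\sigma_y\|u_y\|_{y,\xi}^2,\qquad
 q=(Pq_\xi^2)^{1/2},\qquad q_\infty=\sup_\xi q_\xi .
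\]
By the proof of part (i), $\Z$ has $q_\infty$-diameter at most $4\sqrt K$. By
Cauchy--Schwarz, the increment of $\psi$ at $\xi$ is at most
$\sqrt K\,(q_\xi(z-z')+q_\xi(w-w'))$ in absolute value. We may thus take
\[
 p(u,u')=\sqrt K\max\Bigl\{\frac{q_\infty(u)+q_\infty(u')}{8B},\
 \frac{q(u)+q(u')}{\sqrt{8B\tau}}\Bigr\}.
\]
With respect to $q$, the function $P\psi(z,w)$ is $1$-strongly convex in $z$
and $1$-strongly concave in $w$. In particular $\Delta$ is $1$-strongly convex.
For $(z,w),(z',w')\in\Theta_\tau$ this gives
\[
 0\le\Delta\Bigl(\frac{z+z'}2\Bigr)\le\tau-\frac{q(z-z')^2}8,\qquad
 \Delta(z)\ge P\psi\Bigl(z,\frac{z+w}2\Bigr)
 \ge\frac{\Delta(z)}2+\frac{q(z-w)^2}8 .
\]
So $q(z-z')\le3\sqrt\tau$, both $q(z-w)$ and $q(z'-w')$ are at most
$2\sqrt\tau$, and $q(w-w')\le7\sqrt\tau$. The $p$-diameter of $\Theta_\tau$ is
therefore at most $\max\{K/B,\,10\sqrt{K/(8B)}\}\le2A$.

\emph{Step 3: chaining.} Let $\|h\|_\tau\le1$. By Bernstein's inequality, with
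probability at least $1-e^{-v}$,
\begin{equation}\label{eq:bern}
 (P-P_n)h\le4\sqrt{B\tau v/n}+11Bv/n\le\tau/48+210Bv/n .
\end{equation}
For $g\in\mathcal G$ and $k\ge0$, let $g_k$ be a nearest point of the
$2^{-k}$-net. Then $g=g_0+\sum_{k\ge1}(g_k-g_{k-1})$, with uniform convergence.
The $k$-th term has norm at most $3\cdot2^{-k}$ and ranges over at most
$(5A2^k)^{4d}$ functions. Apply \eqref{eq:bern} to each of them, after
rescaling, with $v_k=4d\log(5A2^k)+k+1+s$. The total failure probability is at
most $e^{-s}$. On the remaining event, every $g\in\mathcal G$ satisfies
\[
 (P-P_n)g\le\sum_{k\ge0}3\cdot2^{-k}
 \Bigl(\frac\tau{48}+\frac{210Bv_k}{n}\Bigr)
 \le\frac\tau8+C_1B\,\frac{d\log A+s}{n}.
\]
This proves the lemma. \qed

\section{Proof of Lemma \ref{lem:det}}\label{app:det}

Write $R=R(z,w)$ and $T=T(z,w)$. For $s\in(0,1]$, \eqref{eq:R} gives
$R(z,(1-s)z+sw)\ge1+s(R-1)$. Apply $\chi$, integrate, and use
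$R-1=2T/(1-T)$. We obtain
\begin{equation}\label{eq:path}
 Q\,\frac{R-1}{2+s(R-1)}=Q\,\frac{T}{1-(1-s)T}\le\frac{D_Q(z)}{s}.
\end{equation}

\emph{Part (i).} Take $s=1/2$ in \eqref{eq:path} and use
$T/(1-T/2)=T+T^2/(2-T)\ge T+T^2/3$.

\emph{Part (ii).} Take $s=1/40$, and let $V$ be the integrand in
\eqref{eq:path}. It suffices to prove the pointwise bound
$\log R\le T+V+(\log R-20)_+$. Note that $\log R=2\operatorname{artanh}T$ and
\[
 V-T=\frac{(1-s)T^2}{1-T+sT}\ge0 .
\]
If $R\le1$, then $\log R\le2T\le T+V$. If $1<R\le81$, then $0<T\le40/41$, so
$sT\le1-T$. The power series of $\operatorname{artanh}$ then gives
\[
 \log R-2T\le\frac{2T^3}{3(1-T^2)}\le\frac{T^2}{3(1-T)}\le V-T .
\]
If $R>81$, then $T>0$ and $V\ge20$, since $V$ increases with $R$.

\emph{Part (iii).} Write $R_0=R(z_0,w)$ and $T_0=T(z_0,w)$. As $z_0$ is a
saddle point,
\[
 0\ge Q\log R(z_0,(1-s)z_0+sw)\ge Q\log(1+s(R_0-1)).
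\]
Divide by $s$ and let $s\downarrow0$. Monotone convergence gives $QR_0\le1$.
This is the two-player form of the central condition \cite{vanerven}. By
Jensen's inequality $QT_0\le\chi(QR_0)\le0$ for every $w$, so $D_Q(z_0)=0$.

The function $k-1-2\chi(k)=(k-1)^2/(k+1)$ is nonnegative, and it is at least
$k/3$ for $k\ge3$. Hence
\[
 \frac{\theta r}{3}\,Q\{R_0\ge\theta r\}\le Q(R_0-1-2T_0)\le-2QT_0 .
\]
Concavity and positivity of $1/R(\cdot,w)$ give $1/R\ge\theta/R_0$, so $R\ge r$
implies $R_0\ge\theta r$. Convexity of $T(\cdot,w)$ gives
$QT\le\theta QT_0+D_Q(u)$, that is, $-QT_0\le(D_Q(u)-QT)/\theta$. These three
facts prove the claim. \qed

\section{Proof of Lemma \ref{lem:vol}}\label{app:vol}

Put $\beta=m/24$, so that $\beta\e=d+t$.

\emph{Step 1: a ratio of integrals.} Let $g$ be continuous and convex on $\Z$
with minimum $0$, and let $0<s_1\le s_2$. Suppose that $U$ and $V$ are positive
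random functions on $\Z$ with $\E U\le k_1e^{-s_1g}$ and
$\E V^{-1}\le k_2e^{s_2g}$ pointwise. We claim that
\begin{equation}\label{eq:ratio}
 \E\Bigl(\frac{\int U}{\int V}\Bigr)^{1/2}
 \le\sqrt{k_1k_2}\,\Bigl(\frac{s_2}{s_1}\Bigr)^{d/2}.
\end{equation}
Let $I(s)=\int e^{-sg}$. Restrict the integral $I(s_2)$ to the image of $\Z$
under the homothety of ratio $s_1/s_2$ centred at a minimizer of $g$. By
convexity, $I(s_2)\ge(s_1/s_2)^dI(s_1)$. By Cauchy--Schwarz,
$I(s_2)^2\le\int V\cdot\int e^{-2s_2g}V^{-1}$, and hence
$\E(\int V)^{-1}\le k_2/I(s_2)$. Also $\E\int U\le k_1I(s_1)$. A second use of
Cauchy--Schwarz gives \eqref{eq:ratio}.

\emph{Step 2: the clipped gap at a fixed point.} We show that, for every
$z\in\Z$,
\begin{equation}\label{eq:mgf}
 \E e^{-\beta\hat D(z)}\le e^{-\beta D(z)/2},\qquad
 \E e^{\beta\hat D(z)}\le3^{d/2}e^{3\beta D(z)} .
\end{equation}
The function $g(w)=D(z)-PT(z,w)$ is convex with minimum $0$. By
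Lemma~\ref{lem:det}(i), $P[T(z,w)^2]\le3(D(z)+g(w))$. Using $e^v\le1+v+v^2$ for
$|v|\le1$, we get for $|s|\le4\beta=m/6$
\begin{equation}\label{eq:pointwise}
 \E e^{sP_mT(z,w)}
 \le\exp\Bigl\{s\bigl(D(z)-g(w)\bigr)+\frac{|s|}2\bigl(D(z)+g(w)\bigr)\Bigr\}.
\end{equation}
Take $s=-\beta$ and $w$ with $g(w)=0$. Since $\hat D(z)\ge P_mT(z,w)$, this
proves the first bound in \eqref{eq:mgf}.

For the second, put $U(w)=e^{4\beta P_mT(z,w)}$ and
$V(w)=e^{2\beta P_mT(z,w)}$, and let $\hat w$ attain $\hat D(z)$. By concavity
of $T(z,\cdot)$,
\[
 \int U\ge2^{-d}\int U\Bigl(\frac{w+\hat w}2\Bigr)dw
 \ge2^{-d}e^{2\beta\hat D(z)}\int V .
\]
By \eqref{eq:pointwise}, $\E U\le e^{6\beta D(z)}e^{-2\beta g}$ and
$\E V^{-1}\le e^{3\beta g}$. Now \eqref{eq:ratio} gives
$\E e^{\beta\hat D(z)}\le2^{d/2}(3/2)^{d/2}e^{3\beta D(z)}$, as required.

\emph{Step 3: part (i).} Jensen's inequality and \eqref{eq:mgf} give
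$\E\exp\{\beta\int(\hat D-3D)\,d\nu\}\le3^{d/2}\le e^d$. Apply Markov's
inequality.

\emph{Step 4: part (ii).} The function $D$ has minimum $D(z^*)=0$. Use
\eqref{eq:ratio} with $g=D$, $U=e^{\beta D/4-\beta\hat D}$ and
$V=e^{-\beta\hat D}$. By \eqref{eq:mgf} we may take $s_1=\beta/4$,
$s_2=3\beta$, $k_1=1$ and $k_2=3^{d/2}$. As $12\sqrt3<21$, with probability at
least $1-e^{-t}$,
\[
 \int U\le21^de^{2t}\int V .
\]
The function $\hat D$ is also convex with minimum $0$. A homothety centred at
its minimizer shows that $\vol\{\hat D\le s\tau\}\le s^d\vol W_\tau$ for
$s\ge1$. Since $\beta\tau\ge d$,
\[
 \int V=\int_0^\infty e^{-v}\vol\{\beta\hat D\le v\}\,dv
 \le\Bigl(1+\frac{d!}{(\beta\tau)^d}\Bigr)\vol W_\tau\le2\vol W_\tau .
\]
On $W_\tau$ we have $e^{\beta D/4}\le e^{\beta\tau}U$. So every measurable
$E\subset W_\tau$ with $\vol E\ge2^{-d}\vol W_\tau$ satisfies
\[
 \avg_Ee^{\beta D/4}\le2\cdot42^de^{2t+\beta\tau}
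 \le e^{5d+2t+\beta\tau}\le e^{6\beta\tau}.
\]
By Jensen's inequality $\avg_ED\le24\tau$. The choice $E=W_\tau$ gives the
first claim. The set $E=\frac12(W_\tau+u)$ has centroid $\frac12(c_\tau+u)$, so
convexity of $D$ gives the second. \qed

\section{Proof of Lemma \ref{lem:tail}}\label{app:tail}

\emph{Step 1: a convex test for each scale.} For $j\ge1$ put
$\theta_j=2^{-j}$, $r_j=24\cdot8^j$ and $X_j(z,w)=(1-r_j/R(z,w))_+$. By
\eqref{eq:R}, $X_j$ is convex in $z$. Moreover,
\begin{equation}\label{eq:sandwich}
 \tfrac12\ind\{R\ge2r_j\}\le X_j\le\ind\{R\ge r_j\}.
\end{equation}
Define the convex functions
\[
 H_j(z)=\max_wP(X_j+5\theta_jT)(z,w),\qquad
 \hat H_j(z)=\max_wP_m(X_j+\theta_jT)(z,w),
\]
and put $\Gamma_j=H_j-6\theta_jD-2\hat H_j$. We claim that, for each fixed $z$,
\begin{equation}\label{eq:Gamma}
 \E\exp\{m\Gamma_j(z)/8\}\le1 .
\end{equation}
Let $w$ attain $H_j(z)$, and put $Y=(X_j+\theta_jT)(z,w)$. Then $|Y|\le2$, and
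Lemma~\ref{lem:det}(i) gives $PY^2\le2PX_j+6\theta_j(2D(z)-PT)$. Therefore
\[
 \E e^{-m\hat H_j(z)/4}\le\E e^{-mP_mY/4}
 \le\exp\Bigl\{m\Bigl(-\frac{PY}4+\frac{PY^2}{16}\Bigr)\Bigr\}
 \le\exp\Bigl\{-\frac m8\bigl(H_j(z)-6\theta_jD(z)\bigr)\Bigr\},
\]
which is \eqref{eq:Gamma}.

\emph{Step 2: the good event.} Let $a=\frac12(\hat z_S+c)$, so that
$\tilde z=\frac12(a+c')$. The point $a$ depends only on $S$, and the set $W'$
only on $S'$. Each of the following statements fails with probability at most
$e^{-t}=\delta/6$.
\begin{enumerate}
\item[(E1)] $D(a)\le24\e$. This follows from Lemma~\ref{lem:vol}(ii), because
$\hat D(\hat z_S)=0$ and so $\hat z_S\in W$.
\item[(E2)] $\avg_{W'}D\le\bar\e$, and $D(\frac12(c'+u))\le\bar\e$ for all
$u\in W'$. This is Lemma~\ref{lem:vol}(ii) for $S'$.
\item[(E3)] $\hat D'(a)\le3D(a)+\e$. This is Lemma~\ref{lem:vol}(i) for $S'$,
conditionally on $S$.
\item[(E4)] $\hat D'(z^*)\le\e$. This is Lemma~\ref{lem:vol}(i) for $S'$.
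\item[(E5)] $\avg_{W'}\hat D\le3\avg_{W'}D+\e$. This is Lemma~\ref{lem:vol}(i)
for $S$, conditionally on $S'$.
\item[(E6)] $\avg_{W'}e^{m\Gamma_j/8}\le e^{t+j}$ for all $j\ge1$.
Conditionally on $S'$, this follows from \eqref{eq:Gamma}, Markov's inequality
and a union bound.
\end{enumerate}
Assume that all six hold. Then $a$ and $z^*$ belong to $W'$. By convexity,
$D\le\bar\e$ on the segment $[a,c']$. In particular $D(\tilde z)\le\bar\e$ and
$\gamma\ge0$.

\emph{Step 3: a bound at every scale.} Fix $j$ and write $\theta=\theta_j$. The
set $E_j=\theta a+(1-\theta)W'$ lies in $W'$ and has centroid
$z_j=\theta a+(1-\theta)c'$. Its relative volume in $W'$ is at least
$(1-\theta)^d\ge e^{-2\theta d}$. By (E6) and Jensen's inequality,
\[
 \avg_{E_j}\Gamma_j\le\frac{8(2\theta d+t+j)}m\le\theta\e+\frac{8(t+j)}m .
\]
By convexity, (E1) and (E2), we also have $\avg_{E_j}D\le\bar\e$.

Next we bound $\hat H_j$ on $E_j$. A point $z=\theta a+(1-\theta)u$ with
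$u\in W'$ can be written as $\frac\theta2\hat z_S+(1-\frac\theta2)u'$ with
$u'\in[c,u]$. Apply Lemma~\ref{lem:det}(iii) with $Q=P_m$, $z_0=\hat z_S$,
weight $\theta/2$ and $r=r_j$. Since $24/(\theta^2r_j)=\theta$, this and
\eqref{eq:sandwich} give, for all $w$,
\[
 P_mX_j(z,w)\le\theta\bigl(\hat D(u')-P_mT(z,w)\bigr).
\]
Hence $\hat H_j(z)\le\theta\hat D(u')\le\theta(\e+\hat D(u))$, where we used
$c\in W$. By (E2) and (E5), $\avg_{E_j}\hat H_j\le\theta(2\e+3\bar\e)$.
Combining the three averages and using convexity of $H_j$,
\begin{equation}\label{eq:Hj}
 H_j(z_j)\le\avg_{E_j}\bigl(\Gamma_j+6\theta D+2\hat H_j\bigr)
 \le13\theta\bar\e+\frac{8(t+j)}m .
\end{equation}

We now pass from $z_j$ to $\tilde z$. We have $\tilde z=\frac12(z_j+z_j')$ with
$z_j'=(1-\theta)a+\theta c'\in[a,c']$. By \eqref{eq:R} and convexity of
$T(\cdot,w)$, every $w$ satisfies
\[
 R(z_j,w)\ge\tfrac12R(\tilde z,w),\qquad
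 -PT(z_j,w)\le\bar\e-2PT(\tilde z,w).
\]
Together with \eqref{eq:sandwich} and \eqref{eq:Hj}, this yields
\begin{align*}
 P\{R(\tilde z,w)\ge4r_j\}
 &\le2PX_j(z_j,w)\le2H_j(z_j)-10\theta PT(z_j,w)\\
 &\le36\theta\bar\e-20\theta PT(\tilde z,w)+\frac{16(t+j)}m
 \le20\theta\gamma(w)+\frac{16(t+j)}m .
\end{align*}
This proves \eqref{eq:tail} for $j\le j_*$.

\emph{Step 4: large scales.} Let $j>j_*$. If $j>\alpha M$, the probability in
\eqref{eq:tail} is zero, because $R\le e^{\alpha M}$. Otherwise $2^j>d+1$. We
use the Minkowski--Radon theorem \cite{bf}: a $k$-dimensional convex body $E$
with centroid at the origin satisfies $-E\subset kE$. Since $z^*\in W'$, it
gives $c'+(c'-z^*)/d\in W'$. By (E2), the point $u_1=c'+(c'-z^*)/(2d)$ has
$D(u_1)\le\bar\e$. Now $c'=(z^*+2du_1)/(2d+1)$, so
\[
 \tilde z=\frac{1}{4d+2}\,z^*+\Bigl(1-\frac1{4d+2}\Bigr)u_2
\]
for some $u_2\in[a,u_1]$, and $D(u_2)\le\bar\e$. Since
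$96\cdot8^j\ge3(4d+2)$, Lemma~\ref{lem:det}(iii) applies with $Q=P$ and gives
\[
 P\{R(\tilde z,w)\ge96\cdot8^j\}
 \le\frac{6(4d+2)^2}{96\cdot8^j}\,\gamma(w)
 =\frac{(d+1/2)^2}{8^j}\,\gamma(w)\le2^{-j}\gamma(w).
\]
This completes the proof. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

All norms in this appendix are Euclidean. Take $C_0=400^8$ and put
\[
 q=\lfloor(n/d)^{1/8}\rfloor\ge400,\quad N=q^{d-4},\quad
 \rho=\frac1{2q},\quad\kappa=\frac{\rho^2}6,\quad
 \mu=\sqrt{\frac{\log N}{4n}} .
\]
Then $\mu^2\le(\log q)/(4q^8)$, so
$\mu/\kappa\le12\sqrt{\log q}/q^2\le1/20$.

A maximal $(1/q)$-separated subset of the unit ball of $\RR^{d-4}$ has at least
$N$ points. Lifting $N$ of them to the upper hemisphere gives unit vectors
$u_1,\dots,u_N\in\RR^{d-3}$ at mutual distance at least $2\rho$.

\emph{The loss.} Let $\xi\in\{-1,1\}^N$ have independent coordinates $\xi(j)$
with mean $\mu$. Choose numbers $s_\xi\in[0,1]$, one for each value of $\xi$,
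that are linearly independent over the rationals. Put
$b_\xi=(2,s_\xi)\in\RR^2$ and $\varphi(u)=(1-\|u\|^2)_+^3$. For
$x=(u,v)\in\RR^{d-3}\times\RR^2$ with $\|u\|,\|v\|\le1$, and for
$y\in\Y=[0,1/20]$, define
\begin{align*}
 h(u,\xi)&=\|u\|^2-1+\kappa\sum_{j=1}^N\xi(j)\,
 \varphi\Bigl(\frac{u-u_j}\rho\Bigr),\\
 F(x,y,\xi)&=\log\bigl(1+yh(u,\xi)\bigr)+\frac{\|v-b_\xi\|^2}{25}.
\end{align*}

\emph{The set $\X$.} For each of the finitely many possible samples
$S=(\xi_1,\dots,\xi_n)$, let $\bar b_S=n^{-1}\sum_ib_{\xi_i}$ and
$v_S=\bar b_S/\|\bar b_S\|$. Let $j(S)$ be the smallest index that minimizes
$\sum_i\xi_i(j)$, and put $x_S=(u_{j(S)},v_S)$. Let $\X$ be the convex hull of
all the points $x_S$. This set is deterministic.

By rational independence, $v_S$ determines the empirical measure of $S$, and
hence $x_S$. Since $v_S$ is an extreme point of the unit disc, $x_S$ is the
only point of $\X$ whose second component is $v_S$.

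\emph{The assumptions.} The function $\varphi$ is $C^2$, with
$\|\nabla\varphi\|\le6$ and $\|\nabla^2\varphi\|\le6$. The supports of the $N$
bumps have disjoint interiors. Therefore
\[
 |h|\le2,\qquad\|\nabla h\|\le3,\qquad I\preceq\nabla^2h\preceq3I,\qquad
 h(u_j,\xi)=\kappa\,\xi(j).
\]
Put $\zeta=y/(1+yh)\in[0,1/18]$. Then $\nabla_uF=\zeta\nabla h$, so
$\|\nabla_uF\|^2\le9\zeta^2\le\zeta/2$, and
\[
 \nabla_u^2F=\zeta\nabla^2h-\nabla_uF\,\nabla_uF^\top
 \succeq\nabla_uF\,\nabla_uF^\top .
\]
Also $\|\nabla_vF\|\le7/25$, so
$\nabla_v^2F=\frac2{25}I\succeq\nabla_vF\,\nabla_vF^\top$. The Hessian in $x$
is block diagonal, and hence
$\nabla_x^2F\succeq\frac12\nabla_xF\,\nabla_xF^\top$. Moreover $e^F$ is affine
in $y$. So Assumption~\ref{as:ec} holds with $\alpha=1/2$.

Since $0.9\le1+yh\le1.1$ and $\|v-b_\xi\|\le1+\sqrt5$, we have $M\le1$,
$L_x\le1$, $L_y\le3$ and $G\le2\sqrt2+3/20\le3$. The $xx$, $xy$ and $yy$ blocks
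of the Hessian have norms at most $1$, $4$ and $5$. So the gradient is
$10$-Lipschitz.

\emph{A coin that does not look favourable.} Let
$\mathcal A_j=\{\sum_i\xi_i(j)\le0\}$. For fair signs this event has
probability at least $1/2$. Changing measure and applying Cauchy--Schwarz gives
$1/4\le\Pr(\mathcal A_j)(1-\mu^2)^{-n}$. Hence
\[
 \Pr(\mathcal A_j)\ge\tfrac14e^{-2n\mu^2}=\frac1{4\sqrt N}.
\]
The events $\mathcal A_j$ are independent, so one of them occurs with
probability at least $1-e^{-\sqrt N/4}\ge1-e^{-5}>0.99$. In that case
$\mathcal A_j$ occurs for $j=j(S)$. Fix such a sample and this index.

\emph{The ESP.} Up to an additive constant,
$P_nF(x,0)=\|v-\bar b_S\|^2/25$. As $\|\bar b_S\|>1$, its unique minimizer over
the unit disc is $v_S$. So $x_S$ is its unique minimizer over $\X$. For $y>0$,
\[
 P_nF(x_S,y)-P_nF(x_S,0)=P_n\log(1+y\kappa\,\xi(j))<y\kappa\,P_n\xi(j)\le0 .
\]
Thus $(x_S,0)$ is a saddle point, and each of its components is the unique best
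response to the other. The set of saddle points is a product set, so there is
no other ESP.

\emph{Its gap.} The point $y'=\mu/\kappa$ lies in $\Y$. By Pinsker's
inequality,
\[
 \Delta(x_S,0)\ge F(x_S,y')-F(x_S,0)
 =\frac{1+\mu}2\log(1+\mu)+\frac{1-\mu}2\log(1-\mu)
 \ge\frac{\mu^2}2=\frac{(d-4)\log q}{8n}.
\]
Finally, $d-4\ge d/5$ and $\log q\ge\frac1{16}\log(n/d)$. \qed

\section{Proof of Proposition \ref{prop:minimax}}\label{app:minimax}

Let $\Y$ be a single point and $d_x=d$. We give one loss for each of the two
terms. The loss that corresponds to the larger term proves the proposition.

\emph{The dimension term.} Let $\X=[-1/3,1/3]^d$,
$\xi=(i,s)\in\{1,\dots,d\}\times\{-1,1\}$ and $F=-\alpha^{-1}\log(1+sx_i)$. The
oscillation is $\alpha^{-1}\log2\le M$. Put $\mu=\frac13\sqrt{d/n}$. For
$\omega\in\{-1,1\}^d$, let $P_\omega$ make $i$ uniform and give $s$ the
conditional mean $\mu\omega_i$.

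Given $i$, the minimal risk is at most $-\mu^2/(2\alpha)$, attained at
$x_i=\mu\omega_i$. If $x_i\omega_i\le0$, the conditional risk is nonnegative by
Jensen's inequality. So $\Delta\ge f\mu^2/(2\alpha)$, where $f$ is the fraction
of coordinates with $x_i\omega_i\le0$.

If $\omega$ and $\omega'$ differ in one coordinate, the Kullback--Leibler
divergence between the laws of the sample is
$(n/d)\,\mu\log\frac{1+\mu}{1-\mu}\le1/3$. Their total variation distance is
thus at most $1/2$. For uniformly random $\omega$, every estimator therefore
has $\E f\ge1/4$, and so $\Pr(f\ge1/8)\ge1/7$. Hence for some $\omega$ we have
$\Delta\ge d/(144\alpha n)$ with probability at least $1/7>\delta$.

\emph{The confidence term.} Let $\X$ be the probability simplex in $\RR^d$,
let $\xi\in\{0,\dots,d\}$, and put $\eta=1/(e^{\alpha M}-1)$. Set $F=0$ for
$\xi=0$ and $F=-\alpha^{-1}\log(x_\xi+\eta)$ otherwise. The oscillation is $M$.

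Let $P^{(i)}$ put mass $p=\log(1/\delta)/(2n)\le1/2$ on $i$ and the rest on
$0$. Under each $P^{(i)}$, the sample consists of zeros with probability
$(1-p)^n>e^{-2pn}=\delta$. On this sample the estimator has $x_i\le1/d$ for
some $i$. Under that $P^{(i)}$ its gap is at least
$(p/\alpha)\log\frac{1+\eta}{1/d+\eta}$. Since $\ell-1\ge\log2$,
\[
 \frac{1/d+\eta}{1+\eta}=1-\Bigl(1-\frac1d\Bigr)\bigl(1-e^{-\alpha M}\bigr)
 \le1-\bigl(1-e^{1-\ell}\bigr)^2\le\min\Bigl\{\frac34,\ 2e^{1-\ell}\Bigr\}.
\]
The gap is therefore at least $\ell\log(1/\delta)/(C\alpha n)$. \qed

\begin{thebibliography}{99}\small

\bibitem{pirau} V. Pirau. Fast convergence of sample-average approximation for
saddle-point problems. arXiv:2312.07998, 2023.

\bibitem{pz} N. Puchkin and N. Zhivotovskiy. Exploring local norms in
exp-concave statistical learning. In \emph{Conference on Learning Theory}, 2023.

\bibitem{zhang} J. Zhang, M. Hong, M. Wang and S. Zhang. Generalization bounds
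for stochastic saddle point problems. In \emph{AISTATS}, 2021.

\bibitem{liliu} S. Li and Y. Liu. High probability generalization bounds with
fast rates for minimax problems. In \emph{ICLR}, 2022.

\bibitem{nn1} T. Nguyen-Cung and B. T. Nguyen. Logarithmic-free moment and
generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026.

\bibitem{nn2} T. Nguyen-Cung and B. T. Nguyen. Algorithmic stability I:
Concentration in Hilbert space. arXiv:2611.39677, 2026.

\bibitem{zhu} B. Zhu, S. Li and Y. Liu. Towards sharper risk bounds for minimax
problems. arXiv:2410.08497, 2024.

\bibitem{kl} T. Koren and K. Levy. Fast rates for exp-concave empirical risk
minimization. In \emph{Advances in Neural Information Processing Systems} 28,
2015.

\bibitem{gs} A. Gonen and S. Shalev-Shwartz. Average stability is invariant to
data preconditioning: Implications to exp-concave empirical risk minimization.
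\emph{Journal of Machine Learning Research} 18, 2018.

\bibitem{mehta} N. Mehta. Fast rates with high probability in exp-concave
statistical learning. In \emph{AISTATS}, 2017.

\bibitem{mourtada} J. Mourtada. Estimation of discrete distributions in
relative entropy, and the deviations of the missing mass. arXiv:2504.21787,
2025.

\bibitem{compton} S. Compton, G. Lugosi, J. Mourtada, J. Qian and
N. Zhivotovskiy. Ratio covers of convex sets and optimal mixture density
estimation. arXiv:2602.16142, 2026.

\bibitem{vb} A. Vyas and B. Bullins. Online min-max optimization: From
individual regrets to cumulative saddle points. arXiv:2602.10565, 2026.

\bibitem{bb} Y. Baraud and L. Birg\'e. Rho-estimators revisited: General theory
and applications. \emph{Annals of Statistics} 46, 2018.

\bibitem{catoni} O. Catoni. \emph{PAC-Bayesian Supervised Classification: The
Thermodynamics of Statistical Learning}. IMS Lecture Notes 56, 2007.

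\bibitem{ac} J.-Y. Audibert and O. Catoni. Linear regression through
PAC-Bayesian truncation. arXiv:1010.0072, 2010.

\bibitem{bk} A. Blum and A. Kalai. Universal portfolios with and without
transaction costs. \emph{Machine Learning} 35, 1999.

\bibitem{feldman} V. Feldman. Generalization of ERM in stochastic convex
optimization: The dimension strikes back. In \emph{Advances in Neural
Information Processing Systems} 29, 2016.

\bibitem{bl} T. Burla and R. Livni. All ERMs can fail in stochastic convex
optimization: Lower bounds in linear dimension. arXiv:2602.08350, 2026.

\bibitem{vanerven} T. van Erven, P. Gr\"unwald, N. Mehta, M. Reid and
R. Williamson. Fast rates in statistical and online learning. \emph{Journal of
Machine Learning Research} 16, 2015.

\bibitem{bf} T. Bonnesen and W. Fenchel. \emph{Theorie der konvexen K\"orper}.
Springer, 1934.

\end{thebibliography}

\end{document}
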